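# Why the Explicit Regularizer of Dropout Needs a Biased Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Kakade and Ma (2020) replace the explicit effect of dropout by a penalty built from the loss Hessian. They train with a sampled estimate of this penalty whose gradient is biased, and report that the bias seems harmless. This work asks what happens when the bias is removed. On average, their update differentiates the penalty with the Hessian frozen, and we prove that this freezing can be the reason the method works. On one family of distributions, exact gradient flow on the penalized loss has constant test error for every penalty strength and every stopping time, while the frozen flow and dropout both generalize. We then characterize the two flows. The exact flow can return to the unregularized maximum-margin problem or make early mistakes permanent. The frozen flow satisfies a global oracle inequality, although in general it descends no objective and can approximate arbitrary smooth dynamics.

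## 1 Introduction

Dropout regularizes a network by randomly deleting activations during training (Srivastava et al., 2014). A standard way to explain it is to expand the expected loss to second order and read off a penalty (Wager et al., 2013). Wei, Kakade and Ma (2020) carry this out for deep networks. They show experimentally that the penalty, combined with suitable gradient noise, can replace dropout in language models.

Their algorithm, however, does not follow the gradient of the penalty. It estimates the loss Hessian by drawing a label from the model, and it does not differentiate the distribution of that label. A footnote in their Appendix C.1 records that the resulting gradient is biased, with no apparent practical consequence. The same construction has since been used for sharpness penalties (Dauphin et al., 2024). It is therefore natural to ask whether the regularization comes from the penalty or from the way it is differentiated.

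This paper compares the implemented update with the exact gradient, in order to:

- determine whether removing the bias can hurt generalization;
- describe what each update does in the long run.

The contributions are as follows.

1. We separate the two updates (Section 3). There is a distribution on which no penalty strength and no stopping time lets the exact gradient generalize. The mean implemented update, which we call the *frozen* gradient, succeeds there, and so does dropout.

2. We identify their long-run behavior (Sections 4.1 and 4.2). On smooth homogeneous networks, once the objective is small, the exact flow approaches KKT directions of the same margin problem as unregularized training. The frozen flow cannot drive the training loss to zero. For well-separated linear problems with features of fixed magnitude, it converges to a nearly optimal margin measured in units of the dropout noise.

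3. We show that no other penalty accounts for the frozen flow (Section 4.2). Even in logistic regression, it can approximate any smooth vector field and can converge to a stable cycle.

4. We nevertheless prove an oracle inequality for the sampled algorithm (Section 4.3). At signal-to-noise ratio $\rho$, the frozen flow reduces the penalized loss to $e^{-\Omega(\rho)}$. The worst-case limit of the exact flow is $e^{-\Theta(\sqrt\rho)}$.

Our separations are worst-case statements about separable data. We run no experiments, and we do not claim that removing the bias would change the language modeling results of Wei et al.

## 2 Preliminaries

**Notation.** A model with parameters $\theta$ has logits $F(x)$ and probabilities $p=\mathrm{softmax}(F(x))$. The cross-entropy loss $\ell^{\rm ce}$ has Hessian $H=\mathrm{diag}(p)-pp^\top$ in the logits. Its average is $L$. Unless stated otherwise, $\mathbb E$ averages over the training distribution, and norms are Euclidean or Frobenius.

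**Dropout.** Each activation is set to zero with probability $q$ and divided by $1-q$ otherwise. The multiplier has mean one and variance $\lambda=q/(1-q)$. We write $L_{\rm drop}$ for the expected loss under this noise.

**The explicit regularizer.** Let $J_i$ be the Jacobian of $F$ with respect to a layer $h_i$ that receives dropout. The regularizer of Wei et al. and the penalized loss are
$$R=\langle H,M\rangle,\qquad M=\sum_iJ_i\,\mathrm{diag}(h_i^{\odot2})J_i^\top,\qquad \Phi=L+\tfrac\lambda2\,\mathbb ER .$$
Their algorithm draws $\hat y\sim p$, sets $g=p-e_{\hat y}$, and differentiates $\hat R=g^\top Mg$ with $\hat y$ held fixed.

**Binary classification.** With one logit and $y\in\{\pm1\}$, let $m=yF(x)$ be the margin. A margin $m\le0$ counts as an error. Put $\ell(m)=\log(1+e^{-m})$ and $\sigma(m)=1/(1+e^{-m})$. Now $M$ is a scalar, which we call $S$. With $v=\lambda S/2$,
$$\Phi=\mathbb E[\ell(m)+v\,\ell''(m)].$$
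For a linear classifier $w$, we write $z=yx$, so that $m=\langle w,z\rangle$ and $S=\sum_jz_j^2w_j^2$. Appendix F collects the elementary inequalities that we use.

## 3 Disentangling the Regularizer from Its Gradient Estimate

We first compute the bias.

**Lemma 3.1.** *For every partial derivative $\partial$ in the parameters, $\mathbb E_{\hat y}[\partial\hat R]=\langle H,\partial M\rangle$.*

*Proof.* We have $\partial\hat R=2g^\top M\,\partial p+g^\top(\partial M)g$. Now use $\mathbb E_{\hat y}g=0$ and $\mathbb E_{\hat y}gg^\top=H$. ∎

The estimate thus loses the whole term $\langle\partial H,M\rangle$. Define
$$G=\nabla L+\tfrac\lambda2\,\mathbb E\langle H,\nabla M\rangle .$$
We call $\dot\theta=-G$ the *frozen flow* and $\dot\theta=-\nabla\Phi$ the *exact flow*. In the binary case,
$$-G=\mathbb E\big[\sigma(-m)\nabla m-\ell''(m)\nabla v\big],\tag{3.1}$$
$$-\nabla\Phi=\mathbb E\big[a\nabla m-\ell''(m)\nabla v\big],\qquad a=\sigma(-m)+v\,\ell''(m)\tanh(m/2).\tag{3.2}$$

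**Interpretation.** The extra term in $a$ pushes each example further to whichever side of the boundary it already occupies. It can even make $a$ negative. For comparison, perturb the margin by $\zeta\sim N(0,2v)$. The gradient of the expected loss on this example is
$$\mathbb E_\zeta[\ell'(m+\zeta)]\,\nabla m+\mathbb E_\zeta[\ell''(m+\zeta)]\,\nabla v$$
(see Opper and Archambeau, 2009). The frozen gradient evaluates these two coefficients at $\zeta=0$, which preserves both signs. Differentiating the Taylor expansion of the objective does not.

### 3.1 Removing the Bias Can Prevent Generalization

**Theorem 3.1.** *For each large $n$ there is a distribution such that, with probability $1-o(1)$ over $n$ training examples, the following hold for linear classifiers initialized at zero.*

*(a) For every $\lambda\ge0$ and at every time, the exact flow has test error at least $1/100$. For $\lambda\le n$, the error is at least $1/4-o(1)$.*

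*(b) For every $\lambda\in(0,\sqrt n]$, the frozen flow converges to a classifier with test error at most $e^{-n}$.*

*(c) For every $q\in(0,1)$, gradient flow on $L_{\rm drop}$ has test error zero from some time on.*

The proof is in Appendix E. The distribution has two components. In the first, the useful features have a small scale, and the exact flow overfits unless $\lambda$ is very large. In the second, a very large $\lambda$ underfits. Parts (b) and (c) make no claim about the time required.

## 4 Characterizing the Two Flows

### 4.1 Characterizing the Exact Flow

Consider $n$ binary examples and $\lambda>0$. Write $S_i=\sum_js_{ij}^2$, where $s_{ij}$ is the derivative of the margin $m_i$ with respect to the $j$-th dropout multiplier. Call the model *smooth homogeneous* if:

- every $m_i$ and $s_{ij}$ has a locally Lipschitz gradient and is positively homogeneous in $\theta$ of a common degree $D\ge1$;
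- $m_i^2\le NS_i$ for some constant $N$.

The second condition follows from Cauchy–Schwarz when dropout acts on the $N$ inputs of a linear output layer. Examples include linear classifiers and bias-free networks with linear or cubed-ReLU activations.

**Theorem 4.1.** *Consider a smooth homogeneous model and any $\lambda>0$.*

*(a) Suppose the exact flow reaches $\Phi<e^{-4}/n$. Then $\Phi\to0$ and $\|\theta\|\to\infty$. Every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of*
$$\min\|\theta\|^2\quad\text{subject to}\quad m_i(\theta)\ge1\ \text{ for all }i.$$

*(b) Every trajectory of the frozen flow satisfies $\liminf_{t\to\infty}\min_im_i\le2N/\lambda$. In particular, its training loss does not tend to zero.*

The proof is in Appendix A.

**Interpretation.** The problem in (a) involves neither $\lambda$ nor $S$. It is the problem that Soudry et al. (2018) and Lyu and Li (2020) obtain with no regularizer. The hypothesis of (a) also holds in natural cases. For a linear problem with $\|x\|_\infty\le1$ and Euclidean margin $\gamma$, Lemma D.1 shows that the flow from zero satisfies it whenever $\gamma^2/\lambda\ge2(\log n+8)^2$.

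### 4.2 Characterizing the Frozen Flow

For linear models, the frozen gradient can be compared with any other classifier, much as the gradient of a convex function can.

**Lemma 4.1.** *For linear binary classifiers $w$ and $u$,*
$$\langle G(w),w-u\rangle\ge\Phi(w)-\mathbb E\,\ell\big(m(u)-v(u)\big),\tag{4.1}$$
$$\langle G(w),w-u\rangle\ge L(w)-\mathbb E\,\ell\big(m(u)-v(u)/2\big).\tag{4.2}$$

*Proof.* Since $v$ is a positive semidefinite quadratic form,
$$\langle\nabla v(w),w-u\rangle\ge\max\{v(w)-v(u),\,-v(u)/2\}.\tag{4.3}$$
Insert either bound in (3.1), and use $\ell''(m)\le\sigma(-m)$ in the term containing $v(u)$. Then apply the convexity inequality $\sigma(-m)(m'-m)\ge\ell(m)-\ell(m')$. ∎

Suppose that each feature has a fixed magnitude on the training set, so $|x_j|=\alpha_j>0$ for $j\le d$. Then $S(w)=\sum_j\alpha_j^2w_j^2$ is the same for all examples. Define the *dropout margin* of $w$ as $\min_im_i(w)/\sqrt{S(w)}$, and let $\gamma_{\rm drop}$ be its maximum over $w\ne0$.

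**Theorem 4.2.** *In this setting, suppose that $\gamma_{\rm drop}>0$ and*
$$\rho:=\gamma_{\rm drop}^2/\lambda\ \ge\ 5\log(3n+3d/\lambda).$$
*Then the frozen flow has a unique equilibrium $w^\star$, and every trajectory converges to it. The dropout margin of $w^\star$ is at least $(1-\log(2n)/\rho)\,\gamma_{\rm drop}$.*

The proof is in Appendix B. Neither the hypothesis nor the guarantee depends on the scales $\alpha_j$. This matches the scale invariance of dropout (Helmbold and Long, 2017), which the Euclidean margin problem lacks.

Theorem 4.2 might suggest that the frozen flow descends some better objective. The next result rules this out for general features.

**Theorem 4.3.** *Fix $\lambda>0$ and consider linear binary classifiers.*

*(a) Let $V$ be a smooth vector field on $\mathbb R^k$ and let $\epsilon>0$. There is a finite separable training set whose frozen flow has an invariant $k$-dimensional subspace with the following property. In linear coordinates on this subspace, and after multiplication by a positive function, its vector field is within $\epsilon$ of $V$ in $C^1([1,2]^k)$.*

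*(b) There is a finite separable training set on which the frozen flow from zero converges to a nonconstant periodic orbit. This orbit is asymptotically stable in the full parameter space.*

The proof is in Appendix C.

**Interpretation.** By (b), the frozen flow is in general not the gradient flow of any function in any Riemannian metric. Wei et al. call a regularization effect implicit when it comes from the algorithm and not from the objective. In that sense, their implemented explicit regularizer has an implicit effect of its own, which persists after all sampling noise is averaged out.

### 4.3 Theoretical Support for the Implemented Update

We now return to many classes and sampled labels. Suppose the output layer is linear, so $F=Wh$. Then $M=WCW^\top$, where $\lambda C$ is the covariance of the linearized dropout perturbation of $h$. For a linear model, $h=x$ and $C=\mathrm{diag}(x^{\odot2})$.

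For one example, and a matrix $U$ with rows $U_b$, define
$$\phi(W)=\ell^{\rm ce}(Wh,y)+\tfrac\lambda2R,$$
$$\psi(U)=\log\sum_b\exp\Big(\langle U_b-U_y,h\rangle+\tfrac\lambda2(U_b-U_y)^\top C(U_b-U_y)\Big).$$
The convex function $\psi$ is the Jensen upper bound on the expected loss when $h$ receives Gaussian noise of covariance $\lambda C$. It appears in Wang et al. (2019).

The complete update direction of Wei et al. is
$$\hat G=\nabla_W\Big(\ell^{\rm ce}+\tfrac\lambda2\hat R+(p-e_y)^\top W\zeta\Big),$$
where $\zeta$ has mean zero and covariance $\lambda C$. The last term is their substitute for the implicit effect of dropout.

**Theorem 4.4.** *Let the examples $(h_t,C_t,y_t)$ depend arbitrarily on the past, subject to $\|h_t\|^2\le X^2$ and $\operatorname{tr}C_t\le X^2$. Start from $W_1=0$, and let $W_{t+1}$ be the projection of $W_t-\tau\hat G_t$ onto $\{\|W\|\le B\}$. Put $K=15X^2(1+\lambda+\lambda B^2X^2)$ and take $0<\tau<1/K$. Then for every $U$ with $\|U\|\le B$,*
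$$(1-\tau K)\,\frac1T\sum_{t\le T}\mathbb E\phi_t(W_t)\le\frac1T\sum_{t\le T}\mathbb E\psi_t(U)+\frac{\|U\|^2}{2\tau T}.$$
*Here $\mathbb E$ is over all randomness. The same bound holds with $\zeta=0$.*

For a linear model on independent examples, this bounds the population value of the nonconvex objective $\Phi$. It also applies to an untied output layer of a deep network whose other layers are being trained, with $U$ evaluated on the same features.

The exact gradient has no such guarantee, even with unlimited data and features in $\{\pm1\}$.

**Theorem 4.5.** *Consider a binary distribution with $\|x\|_\infty\le1$ and Euclidean margin $\gamma>0$. Let $\rho=\gamma^2/\lambda$, and start both flows at $w=0$.*

*(a) The frozen flow satisfies $\frac1T\int_0^T\Phi\,dt\le e^{-\rho/2}+\rho/(2\lambda T)$.*

*(b) The exact flow satisfies $\lim_{t\to\infty}\Phi\le28e^{-\sqrt{\rho/2}}$.*

*(c) For every integer $r\ge5\lambda/4$, there is a distribution with $x\in\{\pm1\}^{4r}$ and $\rho=r/\lambda$ on which the exact flow has error at least $e^{-10\sqrt\rho}/16$ at all times.*

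Both theorems are proved in Appendix D. Since $\Phi$ is at least $\log2$ times the error, the order $\sqrt\rho$ in (b) is optimal. In the worst case, the biased gradient therefore minimizes $\Phi$ better than the gradient of $\Phi$ does.

Dropout behaves like the frozen flow here. Hoeffding's lemma gives
$$\inf L_{\rm drop}\le\min_{s>0}\exp\Big(-s\gamma+\frac{s^2}{8(1-q)^2}\Big)=e^{-2q(1-q)\rho}.$$
Because $L_{\rm drop}$ is convex, its gradient flow approaches this infimum.

## 5 Related Work

Wager et al. (2013) introduced the quadratic dropout penalty for generalized linear models. They observed that it rewards confident predictions and underestimates the true penalty on them. They also noted that it is nonconvex, but met no serious difficulty with local optima. Their connection to AdaGrad fixes the Hessian at the current iterate, though there it defines a preconditioner. Helmbold and Long (2015) showed that the true penalty differs qualitatively from its Taylor approximation, and separated dropout from norm regularization. These works compare objectives. Our separations compare two ways of differentiating one objective.

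Jastrzebski et al. (2021) and Dauphin et al. (2024) use sampled labels to penalize the Fisher or Gauss–Newton trace. Dauphin et al. note that the resulting update lacks a Gauss–Newton–vector product, which is the closest statement to Lemma 3.1 that we know. They report similar results with a straight-through estimator. Orvieto et al. (2022) informally analyze the limit direction of a second-order weight-noise penalty under the logistic loss. We know of no earlier convergence guarantee or statistical separation for the sampled dropout update.

Stopped gradients are known to be essential in some other problems. Shen et al. (2026) characterize the stationary points of a class of squared-loss objectives with stopped targets, and prove convergence for flow-map learning. That class does not include the update studied here. Theorem 4.3 is in the tradition of the universality results of Smale (1976) for competing species and Andrade et al. (2021) for learning in games.

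The proof of Theorem 4.1(a) adapts the smoothed-margin argument of Lyu and Li (2020). Tracking the distance to a scaled separator is a perceptron argument, used for logistic regression by Ji and Telgarsky (2018). Bounding the squared gradient by the loss, as in Theorem 4.4, follows Srebro et al. (2010).

## 6 Conclusion

The sampled dropout regularizer and the penalty it estimates define different learning algorithms. The exact gradient can lose the effect of dropout and can preserve its own mistakes. Freezing the Hessian removes the term responsible and yields global guarantees, at the cost of having no objective to descend. It remains open how large the difference is in trained language models.

## A Proof of Theorem 4.1

**Part (a).** Put $\Psi=n\Phi$ and rescale time so that $\dot\theta=-\nabla\Psi$. The flow exists for all time because $\int\|\dot\theta\|^2dt$ is bounded by the initial value of $\Psi$. Start at a time when $\Psi<e^{-4}$, and define
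$$r=\|\theta\|,\qquad\Lambda=\log(1/\Psi)-4 .$$
Then $\Lambda$ is positive and nondecreasing, and (F.3) gives $m_i\ge\Lambda+3$.

For $m\ge3$ we have $m\sigma(-m)\ge(m-1)\ell(m)$ and $m\tanh(m/2)\ge m-1$. Euler's identity and (3.2) therefore give
$$r\dot r=D\sum_i\Big[m_i\sigma(-m_i)+v_i\ell''(m_i)\big(m_i\tanh(m_i/2)-2\big)\Big]\ge D\Psi\Lambda>0.\tag{A.1}$$
Let $\omega$ be the tangent of the angle between $\theta$ and $\dot\theta$. Then $\dot\Lambda=\|\dot\theta\|^2/\Psi=\dot r^2(1+\omega^2)/\Psi$. Combining this with (A.1) yields
$$\frac d{dt}\log\frac\Lambda{r^D}\ge D\,\omega^2\,\frac{\dot r}r.$$
Also, $\Lambda/r^D$ is bounded above, since $\Lambda\le m_1=O(r^D)$. Hence
$$\Lambda=\Theta(r^D),\qquad\int\omega^2\,d\log r<\infty .$$
If $r$ were bounded, then $\Psi\Lambda$ would be bounded away from zero, and (A.1) would force $r$ to grow without bound. So $r\to\infty$ and $\Psi\to0$.

Suppose $\theta/r\to\bar\theta$ along times $t_k\to\infty$. As a function of $\log r$, the direction $\theta/r$ moves at speed $\omega$. On the interval starting at $t_k$ during which $\log r$ increases by one, $\int\omega^2\,d\log r$ tends to zero. The direction thus moves by $o(1)$ on this interval, and $\omega=o(1)$ somewhere in it. We may therefore assume that $\omega(t_k)\to0$.

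Next we show that the terms $\nabla v_i$ are negligible. Cauchy–Schwarz gives $\|\nabla v_i\|=O(\sqrt{v_i}\,r^{D-1})$. By (F.2), $a_i\ge v_i\ell''(m_i)/2$. Moreover, $v_i\ge\lambda m_i^2/(2N)\to\infty$. It follows that $\ell''(m_i)\|\nabla v_i\|=o(a_ir^{D-1})$.

Pass to a subsequence on which $a_i/\sum_ja_j\to\pi_i$. Then
$$\frac{\dot\theta}{r^{D-1}\sum_ja_j}\longrightarrow\bar g:=\sum_i\pi_i\nabla m_i(\bar\theta).$$
Since $e^{-m_i}/2\le a_i\le e^{-m_i}(1+O(r^{2D}))$, the weights $\pi_i$ vanish unless $m_i(\bar\theta)$ is minimal. Hence $\langle\bar g,\bar\theta\rangle=D\min_im_i(\bar\theta)$, which is positive because $\Lambda=\Theta(r^D)$. As $\omega(t_k)\to0$, the vector $\bar g$ is a positive multiple of $\bar\theta$. After rescaling $\bar\theta$ to have minimum margin one, these are the KKT conditions.

**Part (b).** By (3.1) and Euler's identity,
$$\frac d{dt}\|\theta\|^2=2D\,\mathbb E\big[\sigma(-m)\,(m-\lambda\sigma(m)S)\big].\tag{A.2}$$
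This is at most $2D$, so the flow exists for all time.

Suppose all margins eventually stay above some $m_0>2N/\lambda$. From then on,
$$m-\lambda\sigma(m)S\le m_0\Big(1-\frac{\lambda m_0}{2N}\Big)<0 .$$
So $\theta$ stays bounded, and every $\sigma(-m_i)$ stays bounded away from zero. By (A.2), $\|\theta\|^2$ decreases at a fixed positive rate forever, which is impossible. ∎

## B Proof of Theorem 4.2

Write $\gamma=\gamma_{\rm drop}$, $\kappa=\log(3n+3d/\lambda)$ and $\nu(w)=\mathbb E\ell''(m)$. Then $G=\nabla L+\frac\lambda2\nu\nabla S$. We rely on two lemmas.

**Lemma B.1.** *There is an equilibrium $w^\star$. Its minimum margin $\mu$ satisfies*
$$\mu\ge\rho-\log(2n),\qquad\mu\ge\gamma\sqrt{S(w^\star)}-\log(2n),\qquad\lambda S(w^\star)\le2\mu .$$

**Lemma B.2.** *The field $G/\nu$ is strictly monotone on the convex set $\mathcal K=\{w:\min_im_i(w)\ge\kappa\}$.*

*Proof of Theorem 4.2.* The first two bounds of Lemma B.1 give
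$$\frac\mu{\gamma\sqrt{S(w^\star)}}\ge\frac\mu{\mu+\log(2n)}\ge1-\frac{\log(2n)}\rho .$$
The first also gives $\mu\ge4\kappa$, so $w^\star\in\mathcal K$.

Now let $w\ne w^\star$. The third bound and (4.2) imply
$$\langle G(w),w-w^\star\rangle\ge L(w)-e^{-\mu/2}.$$
If the right side is not positive, then (F.3) gives $\min_im_i(w)\ge\mu/2-\kappa\ge\kappa$. In that case Lemma B.2 shows that the left side is positive. Thus $\|w-w^\star\|^2$ is a proper, strict Lyapunov function. This proves uniqueness and global convergence. ∎

### B.1 Proof of Lemma B.1

We have $\langle G(w),w\rangle=\mathbb E[\sigma(-m)(\lambda\sigma(m)S-m)]$ and $m\le\sqrt{dS}$. Every term is positive once $S>4d/\lambda^2$. By Brouwer's theorem, $G$ has a zero $w^\star$. Write $S^\star=S(w^\star)$.

Let $u_0$ have $S(u_0)=1$ and minimum margin $\gamma$. Applying (4.2) with $u=(2\gamma/\lambda)u_0$ gives $L(w^\star)\le e^{-\rho}$. The first bound follows from (F.3).

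The point $w^\star$ minimizes the convex function $L+\frac\lambda2\nu(w^\star)S$. Therefore
$$L(w^\star)\le L(\sqrt{S^\star}\,u_0)\le e^{-\gamma\sqrt{S^\star}}.$$
Since $\gamma\sqrt{S^\star}\ge\mu\ge\log n$, the second bound also follows from (F.3).

For the third, let $\pi$ be the probability vector with $\pi_i\propto e^{-m_i}$ at $w^\star$. Then $\sum_i\pi_im_i$ equals the entropy of $\pi$ minus $\log\sum_ie^{-m_i}$, so it is at most $\log n+\mu$. From $\langle G(w^\star),w^\star\rangle=0$ we obtain
$$\lambda S^\star=\frac{\sum_i\sigma(-m_i)m_i}{\sum_i\ell''(m_i)}\le(1+e^{-\mu})^2(\mu+\log n)\le2\mu,$$
where the last step uses $\mu\ge4\kappa$. ∎

### B.2 Proof of Lemma B.2

Put $\pi_i=\ell''(m_i)/\sum_j\ell''(m_j)$ and $\beta_i=\sigma(-m_i)/\sum_j\ell''(m_j)=(1+e^{-m_i})\pi_i$. Then
$$G/\nu=\tfrac\lambda2\nabla S-\sum_i\beta_iz_i .$$
Take $\Delta\ne0$ and let $\delta_i=\langle z_i,\Delta\rangle$. The quadratic form of the Jacobian of $G/\nu$ in direction $\Delta$ is
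$$\lambda S(\Delta)+\sum_i\pi_i\delta_i^2-\Big(\sum_i\beta_i\delta_i\Big)\Big(\sum_i\pi_i\tanh(m_i/2)\delta_i\Big).$$
On $\mathcal K$ we have $e^{-m_i}\le e^{-\kappa}$ and $0\le1-\tanh(m_i/2)\le2e^{-\kappa}$. The product is therefore at most $(\sum_i\pi_i\delta_i)^2+3e^{-\kappa}\|\delta\|_\infty^2$. By Jensen's inequality and $\|\delta\|_\infty^2\le dS(\Delta)$, the form is at least $(\lambda-3de^{-\kappa})S(\Delta)>0$. Integrating along segments in $\mathcal K$ proves the lemma. ∎

## C Proof of Theorem 4.3

Both parts follow from one construction. Let $Q=[0,3]^k$.

**Lemma C.1.** *Let $Y_j(u)=1-u_jg_j(u)$, where $g_1,\dots,g_k$ are smooth and positive on $\mathbb R^k$. For every $\epsilon>0$, there are a finite separable training set and a linear injection $\iota:\mathbb R^k\to\mathbb R^d$ such that:*

*(i) The subspace $E=\iota(\mathbb R^k)$ is invariant under the frozen flow.*

*(ii) After multiplication by a positive function, the induced field is within $\epsilon$ of $Y$ uniformly on $Q$ and in $C^1([1/4,3]^k)$. Its $j$-th component is positive where $u_j=0$.*

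*(iii) For $u\in Q$ and nonzero $\Delta\perp E$, we have $\Delta^\top\nabla G(\iota u)\Delta>0$.*

*Proof of Theorem 4.3.* For (a), choose $c>0$ so that $cV_j<1$ on $[1,2]^k$ for all $j$. Set $g_j=(1-cV_j)/u_j$ near this cube, and extend it smoothly and positively. Then $Y=cV$ on the cube, and the lemma applies with tolerance $c\epsilon$.

For (b), take $k=2$ and put $\bar u=u-(1,1)$. Let $\bar u^\perp$ be its rotation by a right angle. Choose a smooth cutoff $\chi(\|\bar u\|)\in[0,1]$ that equals one for $\|\bar u\|\le1/3$ and zero for $\|\bar u\|\ge1/2$. Set
$$Y=\chi\,\big[(\tfrac1{16}-\|\bar u\|^2)\bar u+\bar u^\perp\big]-(1-\chi)\bar u .$$
This field has the required form. Outside the disk $\|\bar u\|\le1/2$ we have $g_j=1$, and inside it $Y_j<1$ and $u_j>0$.

The circle $\|\bar u\|=1/4$ is a hyperbolic attracting cycle of $Y$. The radial velocity is negative outside the circle, so the trajectory from zero converges to it. That trajectory stays in $[0,3/2]^2$.

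A hyperbolic attracting cycle persists under small $C^1$ perturbations and continues to attract a fixed neighborhood. By (ii) and Gronwall's inequality, for small $\epsilon$ the perturbed trajectory from zero stays in $Q$ until it enters this neighborhood. It then converges to the perturbed cycle.

Finally, since $E$ is invariant, the linearized flow along the cycle is block triangular with respect to $E\oplus E^\perp$. By (iii), the block on $E^\perp$ is a strict contraction. All nontrivial Floquet multipliers thus lie inside the unit circle, so the orbit is asymptotically stable. ∎

### C.1 Proof of Lemma C.1

**Construction.** Choose smooth positive functions $f_j$ on $[0,1]^k$ with $f_j(\sigma(-u))=g_j(u)$ on $Q$, where $\sigma$ acts coordinatewise. The Bernstein polynomials $B_lf_j$ converge to $f_j$ in $C^1$. Fix $l$ so that the field
$$Y^l_j(u)=1-u_j(B_lf_j)(\sigma(-u))$$
is within $\epsilon/2$ of $Y$ in $C^1(Q)$. We will choose a large $K$ and then a large integer $N$.

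Use $k$ groups of $2N$ features. For each $\alpha\in\{0,\dots,l\}^k$ and $s\in\{\pm1\}$, include $\prod_j\binom l{\alpha_j}$ copies of the following example $z$. In group $j$, its first $N$ entries equal $b_j+st_j$ and its other $N$ entries equal $b_j-st_j$, where
$$b_j=\frac{K+\alpha_j}{2N},\qquad b_j^2+t_j^2=\frac{Kf_j(\alpha/l)}{2N\lambda}.$$
A solution $t_j>0$ exists for large $N$.

Let $\iota u$ equal $u_j$ throughout group $j$. The margin of the example is then $m_\alpha=\sum_j(K+\alpha_j)u_j$. In particular, $\iota(1,\dots,1)$ separates the data.

**Parts (i) and (ii).** After averaging over $s$, every coordinate in group $j$ has velocity
$$\frac K{2N}\,\mathbb E\Big[\sigma(-m_\alpha)\Big(1+\frac{\alpha_j}K-\sigma(m_\alpha)u_jf_j(\alpha/l)\Big)\Big].$$
This proves (i) and the positivity where $u_j=0$.

Divide by $\frac K{2N}\mathbb E\sigma(-m_\alpha)$, and use $\sigma(-m)=\sigma(m)e^{-m}$. The resulting field does not depend on $N$. It equals
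$$\sum_\alpha\pi_\alpha\Big(1+\frac{\alpha_j}K-\sigma(m_\alpha)u_jf_j(\alpha/l)\Big),\qquad\pi_\alpha\propto\sigma(m_\alpha)\prod_i\binom l{\alpha_i}e^{-\alpha_iu_i},$$
where the $\pi_\alpha$ sum to one.

Fix $\epsilon'\in(0,1/4)$. On the part of $Q$ where $\|u\|_1\ge\epsilon'$, we have $\sigma(m_\alpha)\to1$ in $C^1$ as $K\to\infty$. There $\pi$ tends in $C^1$ to the product of the laws $\mathrm{Bin}(l,\sigma(-u_i))$, so the field tends to $Y^l$ in $C^1$. On the rest of $Q$, the components of both fields are $1+O(\epsilon'+1/K)$. Taking $\epsilon'$ small and then $K$ large proves (ii).

**Part (iii).** Let $w=\iota u$ and $Z=\sum_iz_i^2w_i\Delta_i$, where $i$ ranges over all features. Using $|\ell'''|\le\ell''$,
$$\Delta^\top\nabla G\,\Delta=\mathbb E\big[\ell''\langle z,\Delta\rangle^2+\lambda\ell''S(\Delta)+\lambda\ell'''\langle z,\Delta\rangle Z\big]\ge\lambda\,\mathbb E\big[\ell''\,(S(\Delta)-\lambda Z^2/4)\big].$$
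Let $\Delta^j$ be the part of $\Delta$ in group $j$. Its entries sum to zero, so only the cross terms $\pm2b_jt_j$ of $z_i^2$ contribute to $Z$. Cauchy–Schwarz and $|u_j|\le3$ give
$$Z^2\le\frac{18k(K+l)^2}N\sum_jt_j^2\|\Delta^j\|^2 .$$
The average of $S(\Delta)$ over $s$ is $\sum_j(b_j^2+t_j^2)\|\Delta^j\|^2$, and $\ell''(m_\alpha)$ does not depend on $s$. Hence (iii) holds for large $N$. ∎

## D Proofs of Theorems 4.4 and 4.5

### D.1 Proof of Theorem 4.4

Condition on the past and on the current example. Differentiation gives
$$\hat G=(p-e_y)h^\top+\lambda gg^\top WC+\lambda HMg\,h^\top+(p-e_y)\zeta^\top+HW\zeta\,h^\top.\tag{D.1}$$
Its mean is $G=(p-e_y)h^\top+\lambda HWC$.

**The mean.** With $H$ held at its current value, $\mathcal Q(U,U')=\lambda\operatorname{tr}(HUCU'^\top)$ is a positive semidefinite symmetric bilinear form, and $\mathcal Q(W,W)=\lambda R$. Put $s_b=\lambda(U_b-U_y)^\top C(U_b-U_y)$, so that $s_y=0$. A variance is at most the second moment about any point, so
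$$\mathcal Q(U,U)\le\sum_bp_bs_b=\langle p-e_y,s\rangle .$$
Also, $\mathcal Q(W,W-U)\ge\frac12\mathcal Q(W,W)-\frac12\mathcal Q(U,U)$. Therefore
$$\langle G,W-U\rangle\ge\big\langle p-e_y,\,Wh-(Uh+s/2)\big\rangle+\tfrac\lambda2R\ge\phi(W)-\psi(U).\tag{D.2}$$
The last step uses convexity of $\ell^{\rm ce}$ and the identity $\psi(U)=\ell^{\rm ce}(Uh+s/2,y)$.

**The second moment.** We use the bounds
$$\|p-e_y\|^2\le2\ell^{\rm ce},\qquad\|g\|^2\le2,\qquad H\preceq I,\qquad C\preceq X^2I,\qquad R\le B^2X^2 .$$
We also have $\mathbb E\|HMg\|^2=\operatorname{tr}(HMHMH)\le\operatorname{tr}\big((H^{1/2}MH^{1/2})^2\big)\le R^2$. The five terms of (D.1) thus have second moments at most
$$2X^2\ell^{\rm ce},\qquad2\lambda^2X^2R,\qquad\lambda^2B^2X^4R,\qquad2\lambda X^2\ell^{\rm ce},\qquad\lambda X^2R .$$
Since $\ell^{\rm ce}\le\phi$ and $\lambda R\le2\phi$, their sum is at most $6X^2(1+\lambda+\lambda B^2X^2)\phi$. By Cauchy–Schwarz, $\mathbb E\|\hat G\|^2\le2K\phi$.

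Projection does not increase the distance to $U$. With (D.2), this gives
$$\mathbb E\|W_{t+1}-U\|^2\le\|W_t-U\|^2-2\tau\big[(1-\tau K)\phi_t(W_t)-\psi_t(U)\big].$$
Take full expectations and sum over $t$. Setting $\zeta=0$ only removes two mean-zero terms from (D.1), so the same proof applies. ∎

### D.2 Proof of Theorem 4.5

We need an upper and a lower bound for the exact flow.

**Lemma D.1.** *Suppose $\|z\|_\infty\le1$ and $\langle u_0,z\rangle\ge\gamma>0$ almost surely, for a unit vector $u_0$. Let $b>0$ and $\lambda\ge0$ satisfy $2\lambda b^2\le\gamma^2$. Then the exact flow from zero reaches $\Phi\le28e^{-b}$ at a finite time, and $v\le1$ on all examples until that time.*

For the lower bound, let $d=4r$ and
$$z_+=\mathbf 1_{4r},\qquad z_-=(-\mathbf 1_{3r},\mathbf 1_r).\tag{D.3}$$
These two points have Euclidean margin $\sqrt r$. Write $m_\pm=\langle w,z_\pm\rangle$.

**Lemma D.2.** *Give $z_-$ probability $\delta$ and $z_+$ probability $1-\delta$. Suppose that either*

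*(i) $0<\lambda\le d/5$ and $\delta\le e^{-5\sqrt{d/\lambda}}/16$, or*

*(ii) $\lambda\ge8d$ and $\delta\le e^{-1}/16$.*

*Then the exact flow from zero has $m_-<0$ for all $t>0$.*

*Proof of Theorem 4.5.* For (a), let $u_0$ be a unit separator with margin $\gamma$, and put $u=(\gamma/\lambda)u_0$. Then $m(u)-v(u)\ge\rho/2$ and $\|u\|^2=\rho/\lambda$. By (4.1),
$$\tfrac12\tfrac d{dt}\|w-u\|^2\le e^{-\rho/2}-\Phi(w).$$
Integrating proves (a). Part (b) follows from Lemma D.1 with $b=\sqrt{\rho/2}$, since $\Phi$ is nonincreasing along the exact flow. Part (c) is Lemma D.2(i) with $\delta=e^{-10\sqrt\rho}/16$, since $d/\lambda=4\rho$. ∎

*Proof of Lemma D.1.* Put $u=(b/\gamma)u_0$, so that $v(u)\le1/4$. On the ball $\|w-u\|\le\|u\|$, we have $v(w)\le2\lambda b^2/\gamma^2\le1$. On this ball, (3.2), (4.3) and (F.2) give
$$\langle\nabla\Phi,w-u\rangle\ge\mathbb E\big[a(b-m)-\ell''(m)/8\big]\ge\mathbb E\big[a(b-1-m)\big].$$
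By convexity, $\sigma(-m)(b-1-m)\ge\ell(m)-\ell(b-1)$. Using (F.2) again,
$$\langle\nabla\Phi,w-u\rangle\ge\tfrac12L(w)-2\ell(b-1).$$
While $L>5\ell(b-1)$, the quantity $\|w-u\|^2$ therefore decreases at rate at least $\ell(b-1)$. The flow stays in the ball until $L\le5\ell(b-1)$, and this happens in finite time. At that time $\Phi\le2L\le10e^{1-b}\le28e^{-b}$. ∎

*Proof of Lemma D.2.* Let $P_+=(1-\delta)a_+$, $P_-=\delta a_-$ and $\nu=\mathbb E\ell''(m)$. Since $\|z_\pm\|^2=d$ and $\langle z_+,z_-\rangle=-d/2$,
$$\dot m_\pm=d\,(P_\pm-P_\mp/2)-\lambda\nu m_\pm .$$
Also, $v=\lambda\|w\|^2/2\ge\lambda m_+^2/(2d)$.

We establish two barriers in the region $m_+\ge0\ge m_-$. In this region $a_+\ge\sigma(-m_+)$ and $a_-\le1$, so $P_+\ge e^{-m_+}/4$ and $P_-\le\delta$.

**First barrier.** Where $m_-+m_+/4=0$, the derivative of $m_-+m_+/4$ is $d(7P_-/8-P_+/4)$. This is negative whenever $\delta\le e^{-m_+}/16$.

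In case (i), that condition holds for all $m_+\le4\log3$. In case (ii), it holds for $m_+\le1$, and the flow never reaches $m_+=1$. Indeed, at such a point
$$\Phi\ge(1-\delta)\big(\ell(1)+4\ell''(1)\big)>\log2=\Phi(0).$$

**Second barrier, in case (i).** Where $m_-=-\log3$, we have $\ell''(m_-)=3/16$ and $a_-=3/4-3v/32$. Using $\lambda\log3\le d/4$,
$$\begin{aligned}\dot m_-&=-(1-\delta)\Big[\frac{da_+}2-\lambda\ell''(m_+)\log3\Big]+\delta\Big[da_-+\frac{3\lambda\log3}{16}\Big]\\&\le-\frac{de^{-m_+}}{16}+\delta d\Big(\frac45-\frac{3v}{32}\Big).\end{aligned}$$
If $m_+\le5\sqrt{d/\lambda}$, this is negative by the bound on $\delta$. Otherwise $v\ge25/2$, and it is again negative.

**Invariance.** Put $Z=m_-+\min\{m_+/4,\log3\}$. For small $t>0$ we have $m_+>0$ and $Z<0$, by $\dot m_+(0)>0$ and the first barrier. Consider the first positive time at which one of these inequalities fails. At that time $m_+\ge0\ge m_-$.

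If $m_+=0$, then $\Phi\ge\log2$, which is impossible because $\Phi$ has strictly decreased. Hence $Z=0$. By the barriers, each branch of $Z$ that vanishes at this time has negative derivative. So $Z>0$ slightly earlier, a contradiction. Both inequalities therefore hold for all $t>0$, and they imply $m_-<0$. ∎

## E Proof of Theorem 3.1

**The distribution.** Put $k=n^3$, $\varepsilon=n^{-2}$ and $r=\lfloor n/32\rfloor$. Let $y$ be uniform and set $x=yz$. The vector $z\in\mathbb R^{2k}\times\mathbb R^{4r}$ is supported on one of the two blocks, each chosen with probability $1/2$.

- On the first block, $z=(\varepsilon\mathbf 1_k,\xi)$, with $\xi$ uniform on $\{\pm1\}^k$.
- On the second, $z=z_-$ with probability $1/50$ and $z=z_+$ otherwise, as in (D.3).

By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$:

- the first block has $n_1\ge n/3$ examples, and $|\langle\xi_i,\xi_j\rangle|\le k/(2n)$ for $i\ne j$;
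- every coordinate of $\xi$ takes both signs in the sample;
- the fraction of $z_-$ among the examples of the second block lies in $(0,1/44]$.

We work on this event. The flows decouple across the blocks, up to constant changes of time, so we treat each block as a separate problem.

The vector $\bar\xi=\sum_i\xi_i$ satisfies $\langle\bar\xi,\xi_i\rangle\ge k/2$ and $\|\bar\xi\|^2\le3n_1k/2$. Thus $u_0=(0,\bar\xi/\|\bar\xi\|)$ separates the first block with margin at least $\gamma=n/\sqrt6$.

**Part (a).** At $t=0$ every margin is zero, so let $t>0$. If $\lambda\ge n$, then Lemma D.2(ii) applies to the second block. The point $z_-$ is misclassified, and it has test probability $1/100$.

Now let $\lambda\le n$ and consider the first block, with weights $w=(w',w'')\in\mathbb R^k\times\mathbb R^k$. Apply Lemma D.1 with $b=\log n+8$. Until the time given by the lemma, $v\le1$. Afterwards $\Phi<e^{-4}/n$, so all margins exceed $3$ by (F.3).

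In both periods, (F.2) gives $a>0$ and $\ell''(m)\sqrt v\le8a/7$. Since $\lambda\|w''\|\le\sqrt{2\lambda v}$, for large $n$ we obtain
$$\frac d{dt}\langle u_0,w\rangle\ge\gamma\,\mathbb Ea-\lambda\|w''\|\,\mathbb E\ell''(m)\ge(\gamma-2\sqrt\lambda)\,\mathbb Ea\ge\frac\gamma2\,\mathbb Ea .$$
With $I=\int_0^t\mathbb Ea>0$, it follows that $\|w''\|\ge\gamma I/2$.

Each coordinate obeys $\dot w_j=\mathbb E[az_j]-c_j(t)w_j$ with $c_j(t)\ge0$. Hence $\|w'\|_\infty\le\varepsilon I$ and $\|w''\|_\infty\le I$. The margin of a fresh example is therefore at most
$$\varepsilon^2kI+\langle w'',\xi\rangle=I/n+\langle w'',\xi\rangle .$$
The random term has standard deviation at least $\gamma I/2$, and its summands are bounded by $I$. By the Berry–Esseen theorem, the margin is nonpositive with probability at least $1/2-O(1/n)$, uniformly in $t$ and $\lambda$. The first block has probability $1/2$, which proves (a).

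**Part (b).** Both blocks have features of fixed magnitude. The first has $\gamma_{\rm drop}^2\ge k$ and the second has $\gamma_{\rm drop}^2=r$. In each block, $\rho\ge r/\sqrt n$ and $d/\lambda\le4\rho$, so Theorem 4.2 applies for large $n$. The limit classifies both points of the second block correctly.

In the first block, let $(u',u'')$ be the unit vector proportional to $(\varepsilon w',w'')$ at the limit. The margin guarantee gives
$$\langle u',\mathbf 1\rangle+\langle u'',\xi_i\rangle\ge0.9\sqrt k\qquad\text{for all }i .$$
Averaging over $i$ yields $\langle u',\mathbf 1\rangle\ge0.9\sqrt k-\|\bar\xi\|/n_1\ge\sqrt k/2$. By Hoeffding's inequality, the test error is at most $e^{-k/8}\le e^{-n}$.

**Part (c).** Following Helmbold and Long (2015), we use the masks that retain a single feature.

Suppose $z_j$ takes both values $\pm1$ in the sample. The mask retaining only feature $j$ shows that
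$$L_{\rm drop}(w)\ge c\,\ell\big(-|w_j|/(1-q)\big)$$
for a constant $c>0$. Since $L_{\rm drop}\le\log2$ along its gradient flow, $w_j$ stays bounded.

The remaining features are the first $k$ of the first block and the last $r$ of the second. They satisfy $z_j\ge0$, so every example and every mask contributes nonnegatively to $\dot w_j$. In particular, $w_j\ge0$. The single-feature mask then gives $\dot w_j\ge c'\sigma(-w_j/(1-q))$ for some $c'>0$, so $w_j\to\infty$.

The distribution has finite support, and each of its points has a positive feature of this second kind. All test margins are therefore eventually positive. ∎

## F Useful Properties of the Logistic Loss

The derivatives are $\ell'(m)=-\sigma(-m)$, $\ell''(m)=\sigma(m)\sigma(-m)$ and $\ell'''(m)=-\ell''(m)\tanh(m/2)$. From $x/(1+x)\le\log(1+x)\le x$,
$$\ell''(m)\le\sigma(-m)\le\ell(m)\le e^{-m}.\tag{F.1}$$
For $m\ge0$ we also have $\sigma(-m)\ge e^{-m}/2$.

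Next, $\sigma(m)\tanh(m/2)=\sigma(m)(2\sigma(m)-1)$ lies in $[-1/8,1]$, and $\tanh(3/2)>1/2$. The coefficient $a$ in (3.2) thus satisfies
$$\tfrac78\le\frac a{\sigma(-m)}\le2\quad\text{if }v\le1,\qquad\qquad a\ge(1+v/2)\,\ell''(m)\quad\text{if }m\ge3.\tag{F.2}$$

Finally, on $n$ equally weighted examples,
$$L\le e^{-s}\ \text{ and }\ s\ge\log n\quad\Longrightarrow\quad\min_im_i\ge s-\log(2n).\tag{F.3}$$
Indeed, $\ell(m_i)\le ne^{-s}\le1$, so $e^{-m_i}=e^{\ell(m_i)}-1\le2ne^{-s}$.
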